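# Regression Discontinuity Design with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a regression discontinuity design (RDD) estimates when spillovers between nearby units are strong enough to create multiple equilibria. We consider a nonlinear version of the model of Auerbach, Cai and Rafi (2024) with strategic complementarities, in any dimension, and classify its stable equilibria near the cutoff as the spillover radius shrinks. The outcome on each side must maximize that side's potential over the interval between the two outcomes, and this restriction is sharp. When the radius is small relative to the bandwidth, RDD estimates the difference between these outcomes. In contrast to the linear model, this is only a lower bound on the total treatment effect, because a change of equilibrium can spread across the cutoff. We determine exactly when it does. In a logit example, the total effect is 0.956 and the RDD estimand is 0.008. Such models can generate the same data as a linear-in-means model, so no estimator removes the bias without further assumptions. We give conditions under which the bias must leave a discontinuity at a placebo cutoff.

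## 1 Introduction

A regression discontinuity design (RDD) uses units just below a cutoff as the counterfactual for units just above it (Hahn, Todd and van der Klaauw 2001). These units are often neighbors, so treatment can spill from one group to the other. Auerbach, Cai and Rafi (2024, henceforth ACR) analyze this problem in a linear-in-means model where each unit responds to others within a radius $r_n$. They find that local linear regression with bandwidth $h_n$ estimates the direct effect of treatment if $r_n\gg h_n$, and the total effect of treating everyone if $r_n\ll h_n$. Their Remark 1 suggests that both conclusions extend to other functional forms, provided that neighborhoods are bounded.

The linear model has one equilibrium. Standard nonlinear models, such as binary choice with social interactions (Brock and Durlauf 2001), can have several, and policies aimed at corruption or technology adoption are often meant to move a population between them. Multiplicity poses two threats to RDD. The two sides of the cutoff might be in different equilibria for reasons unrelated to treatment. A change of equilibrium among the treated might also pass from neighbor to neighbor far into the control group, however small the radius.

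This paper resolves both issues when outcomes are strategic complements and treatment pushes them in one direction. Our first contribution is a classification of stable equilibria near the cutoff that uses no selection rule. Each side has a potential function, and the outcomes $y^-<y^+$ on the two sides must maximize their respective potentials on $[y^-,y^+]$. Conversely, every pair of stable states with this property can occur. It follows that equilibrium selection cannot reverse the sign of the RDD estimand, and that ACR's result on direct effects survives.

Our second contribution concerns total effects, for which ACR's result does not survive. Suppose the population adjusts by best responses from a stable status quo with outcome $y_0$ at the cutoff. Then the control side moves to the maximizer of its potential on $[y_0,y^+]$, and RDD omits this movement. As a result, a stronger treatment can have a much larger total effect and a smaller RDD estimand. We also study when the data can reveal the problem.

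This paper belongs to the literature on RDD under interference. Aronow, Basta and Halloran (2017), Dal Torrione, Arduini and Forastiere (2024) and Owusu and Avila Márquez (2026) give conditions under which RDD identifies averages of direct effects, and the second of these also treats indirect effects defined by an exposure mapping. For experiments, Leung (2022) allows equilibrium outcomes but requires the influence of distant units to decay. That requirement fails here. To our knowledge, the RDD estimand has not been characterized when a change of equilibrium can propagate.

We also draw on the theory of contagion (Ellison 1993; Morris 2000). Our potential ranks equilibria in the same way as the random-utility dominance of Pęski (2025). It also governs threshold saturation in coding theory (Yedla et al. 2014; Kudekar, Richardson and Urbanke 2015). Our treatment of stability adapts an idea of Liu et al. (2023). Section 3 compares these results with ours.

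Section 2 sets up the model, Section 3 classifies stable equilibria and Section 4 studies total effects. Section 5 works through the logit model and Section 6 closes. Appendix A proves the theorems, using lemmas from Appendix B. Throughout, $A_n\ll B_n$ and $B_n\gg A_n$ mean $A_n/B_n\to0$.

## 2 Econometric Framework

### 2.1 Potential Outcomes

A continuum of agents is uniformly distributed on $\mathcal Z=[-1,1]^p$. ACR take $p=1$, while geographic designs have $p=2$. The neighborhood of $z$ is $R_n(z)=\{u\in\mathcal Z:\|u-z\|\le r_n\}$, and $G_n\phi(z)$ is the mean of $\phi$ over $R_n(z)$. We maintain that $r_n\to0$.

We consider the assignment $\mathbf 0$, which treats no one, and the cutoff rules $d_t(z)=\mathbf 1\{z_1\ge t\}$ for $t\in[-1,1)$. The RDD assignment is $d_0$, and $\iota=d_{-1}$ treats everyone.

Let $\mu$ and $\nu$ denote the mean outcome and mean treatment of an agent's neighbors. The agent's outcome is $g^+(z,\mu,\nu)$ if treated and $g^-(z,\mu,\nu)$ otherwise. The best response to an outcome function $Y$ under assignment $d$ is therefore
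$$
(T_dY)(z)=d(z)\,g^+\big(z,G_nY(z),G_nd(z)\big)+(1-d(z))\,g^-\big(z,G_nY(z),G_nd(z)\big).
$$
An *equilibrium* is a measurable $Y:\mathcal Z\to[0,1]$ with $Y=T_dY$.

**Assumption 1 (Responses).** The functions $g^\pm:\mathcal Z\times[0,1]^2\to(0,1)$ are continuously differentiable, with $\partial_\mu g^\pm>0$, $\partial_\nu g^\pm\ge0$ and $g^+>g^-$.

ACR's responses are linear in $(\mu,\nu)$ with $|\partial_\mu g^\pm|<1$. We restrict the signs of the spillovers, but not their form or strength.

**Definition 1 (Stability).** Let $q(z)$ be the derivative in $\mu$ of agent $z$'s response at an equilibrium. The equilibrium is *stable* if the linearized best response $\phi\mapsto qG_n\phi$ has spectral radius at most one.

Let $\omega_n(z)$ be the volume of $R_n(z)$ divided by that of a ball of radius $r_n$. The operator $G_n$ has a nonnegative kernel and is self-adjoint for the weight $\omega_n$. Stability is thus equivalent to
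$$
\int\omega_n\,\phi\,G_n\phi\ \le\ \int\omega_n\,\phi^2/q\qquad\text{for all }\phi\in L^2(\mathcal Z).\tag{1}
$$

### 2.2 Local Games

Away from the cutoff, an agent's neighbors share the agent's treatment status. The relevant responses and their *potentials* are
$$
f_z^-(y)=g^-(z,y,0),\qquad f_z^+(y)=g^+(z,y,1),\qquad P_z^\pm(y)=\int_0^y\big(f_z^\pm(s)-s\big)\,ds .
$$
We drop the subscript when $z=0$. A fixed point of $f_z^\pm$ is called a *state*. It is a *stable state* if the slope of $f_z^\pm$ there is less than one.

**Assumption 2 (No Ties).** For each of $f^-$ and $f^+$, no state has slope exactly one, and distinct stable states have distinct potentials.

This excludes knife-edge cases, and only at $z=0$. It implies that $f^\pm$ have finitely many states.

We will often use the following fact. Call $[b,l]$ *invariant* for a response $f$ if $f(b)\ge b$ and $f(l)\le l$. Since $P'(y)=f(y)-y$, every maximizer of the potential on an invariant interval is a state. At $z=0$, Assumption 2 makes the maximizer unique.

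### 2.3 Parameters of Interest and Sampling

Let $Y_d$ be the equilibrium played under $d$, which depends on $n$. Following ACR, the direct and total effects are
$$
\tau_{\rm DIR}=(g^+-g^-)\big(0,G_nY_{d_0}(0),\tfrac12\big),\qquad \tau_{\rm TOT}=Y_\iota(0)-Y_{\mathbf 0}(0).
$$

**Assumption 3 (Sampling).** The data $(Y_i^{\rm obs},Z_i)_{i\le n}$ are i.i.d., with $Z_i$ uniform on $\mathcal Z$ and $Y_i^{\rm obs}=Y_{d_0}(Z_i)+\varepsilon_i$. The errors have conditional mean zero and uniformly bounded conditional variance. The kernel $K$ is a bounded symmetric density on $[-1,1]$, $h_n\to0$ and $nh_n^p\to\infty$.

On each side of the cutoff, regress $Y_i^{\rm obs}$ on $(1,Z_{i1})$ with weights $\prod_jK(Z_{ij}/h_n)$. The estimator $\hat\tau_{\rm RDD}$ is the treated intercept minus the control intercept. Its equivalent kernel is $K^*(s)=K(s)(k_2-k_1s)/(k_0k_2-k_1^2)$, where $k_j=\int_0^1s^jK(s)\,ds$.

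## 3 Local Linear Regression with Multiple Equilibria

Let $\kappa$ be the density of the first coordinate of a uniform draw from the unit ball in $\mathbb R^p$. An agent with $z_1=xr_n$ has a share $\bar\nu(x)=\int_{-\infty}^x\kappa$ of treated neighbors. Near the origin, this agent's response is approximately
$$
F(x,\mu)=\begin{cases}g^+(0,\mu,\bar\nu(x)),&x\ge0,\\ g^-(0,\mu,\bar\nu(x)),&x<0.\end{cases}
$$
The function $F$ is nondecreasing in $x$. It equals $f^-(\mu)$ for $x\le-1$ and $f^+(\mu)$ for $x\ge1$.

**Definition 2 (Admissible Pairs).** A pair $y^-<y^+$ of stable states of $f^-$ and $f^+$ is *admissible* if $y^-$ maximizes $P^-$ on $[y^-,y^+]$ and $y^+$ maximizes $P^+$ on $[y^-,y^+]$. A *profile* for the pair is a nondecreasing solution of
$$
U(x)=F\big(x,(\kappa*U)(x)\big),\qquad U(\pm\infty)=y^\pm .
$$
A sequence of equilibria $Y_n$ *realizes* the pair if, for such a profile,
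$$
\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \sup_{\|z\|\le\rho}\big|Y_n(z)-U(z_1/r_n)\big|=0.\tag{2}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $Y_{d_0}$ is stable for each $n$. Every subsequence has a further subsequence that realizes an admissible pair $(y^-,y^+)$, with profile $U$. Along it, $\tau_{\rm DIR}\to U(0)-U(0-)\in(0,\,y^+-y^-)$, and:*

*(a) if $r_n\gg h_n$, then $\hat\tau_{\rm RDD}-\tau_{\rm DIR}\overset p\to0$;*

*(b) if $r_n\ll h_n$, then $\hat\tau_{\rm RDD}\overset p\to y^+-y^-$;*

*(c) if $r_n/h_n\to c\in(0,\infty)$, then $\hat\tau_{\rm RDD}\overset p\to\int_0^1K^*(s)\,[U(s/c)-U(-s/c)]\,ds$.*

The next result shows that the local responses imply no further restriction.

**Theorem 2.** *Under Assumptions 1 and 2, every admissible pair has exactly one profile. If $g^\pm$ do not depend on $z$, every admissible pair is realized by a sequence of stable equilibria.*

Thus, however many stable equilibria the population has, they take only finitely many shapes near the origin. None of these shapes varies along the boundary, and in each the treated side has the higher outcome.

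The theorems also say when the two sides can be in different regimes. Suppose each side has a low and a high stable state. The control side can be low while the treated side is high only if treatment reverses the ranking of the two regimes by potential. Without a reversal, the regime with the higher potential would spread across the cutoff.

**Remark 1.** The sign restriction on $\partial_\nu g^\pm$ cannot be dropped. Let $\Lambda$ be the logistic function, and let $y\mapsto\Lambda(m+\delta y)$ have stable states $L<H$ with different potentials. Take the response $\Lambda(m+\delta\mu+\tau d-\tau\nu)$ with $\tau=\delta(H-L)$. Then $f^+=f^-$, so $(L,H)$ is not admissible. Yet substitution shows that $Y=L+(H-L)d_0$ is an equilibrium with $q<1$ everywhere. A policy that only displaces activity can therefore sustain a large discontinuity.

### Relation to Existing Work

Theorem 1 extends the three regimes in ACR's Theorem 1 to models with multiple equilibria. Their proof expands the outcome in a Neumann series, which requires a contraction.

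Pęski (2025), Yedla et al. (2014) and Kudekar et al. (2015) study populations with one response function, and show that the state with the highest potential spreads from a seed. Lemma 1 is the symmetry identity used in this literature, in the form given by Pęski. When $p=1$ and responses do not depend on $z$, the formula for $y^-$ in Theorem 3 below is essentially their saturation result. Our results concern two responses that meet at a boundary, and Theorems 1 and 3 allow any dimension and any smooth dependence on $z$. Theorem 1 covers all stable equilibria, including those not generated by a seed.

The difficulty is that a stable equilibrium is not known in advance to be monotone or one-dimensional. Hamel et al. (2017) prove one-dimensional symmetry for a homogeneous nonlocal equation in the plane. Liu et al. (2023) show that bounded stable solutions of $-\Delta u=f(u)$ are constant in every dimension under an analog of Assumption 2, and arXiv:2612.45699 treats the fractional Laplacian. Lemmas 3 and 4 adapt the strategy of Liu et al. to neighborhood averages. The main new step is Lemma 5, which classifies stable solutions when the response jumps.

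## 4 Total Treatment Effects

### 4.1 Contagion across the Cutoff

Total effects compare equilibria under different assignments, so they require a model of adjustment.

**Assumption 4 (Adjustment).** The status quo $Y_{\mathbf 0}$ is a stable equilibrium, and $Y_d=\lim_{k\to\infty}T_d^kY_{\mathbf 0}$.

Lemma 8 shows that the limit exists and is stable. Selecting the least equilibrium under every assignment is a special case.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $r_n\ll h_n$. Every subsequence has a further subsequence along which $Y_{d_0}$ realizes an admissible pair $(y^-,y^+)$, and $Y_{\mathbf 0}(0)$ and $Y_\iota(0)$ converge to stable states $y_0$ of $f^-$ and $y_1$ of $f^+$. These satisfy $y_0\le y^-<y^+\le y_1$ and*
$$
y^-=\operatorname*{argmax}_{y\in[y_0,\,y^+]}P^-(y),\qquad y_1=\operatorname*{argmax}_{y\in[y_0,\,y_1]}P^+(y).\tag{3}
$$
*In particular, $\tau_{\rm TOT}-\hat\tau_{\rm RDD}\overset p\to(y^--y_0)+(y_1-y^+)\ge0$.*

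The first term of the bias is contagion from treated to control units. It is positive if and only if some untreated state in $(y_0,y^+]$ has higher potential than the status quo. The second term is a change of equilibrium that treating everyone would trigger but the RDD assignment does not. It can be positive only if a treated state above $y^+$ has higher potential than $y^+$.

Each term is a distance between stable states, so a smaller radius does not reduce it. Both vanish if $f^-$ and $f^+$ each have one state. In that case ACR's conclusion holds, even if responses have slope greater than one somewhere.

### 4.2 Monotone Running Variables

When responses increase with the running variable, all of the limits can be computed from primitives. Let $p=1$, let $\ell^\pm$ be the smallest state of $f_1^\pm$, and write
$$
Y^\pm(z;\ell)=\operatorname*{argmax}_{y\in[0,\ell]}P_z^\pm(y).
$$

**Theorem 4.** *Suppose Assumptions 1–4 hold, $p=1$, $g^\pm$ are nondecreasing in $z$, and $Y_{\mathbf 0}$ is the least equilibrium. At every $z\in(-1,1)$ where the relevant maximizer is unique,*
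$$
Y_{\mathbf 0}(z)\to Y^-(z;\ell^-),\qquad Y_{d_t}(z)\to\begin{cases}Y^+(z;\ell^+),&z>t,\\ Y^-(z;\ell^+),&z<t.\end{cases}
$$
*If $r_n\ll h_n$, then*
$$
\tau_{\rm TOT}\to Y^+(0;\ell^+)-Y^-(0;\ell^-),\qquad \hat\tau_{\rm RDD}\overset p\to Y^+(0;\ell^+)-Y^-(0;\ell^+).\tag{4}
$$

Treatment acts through two channels. It changes the potential of each treated agent, and it raises the upper limit from $\ell^-$ to $\ell^+$ for all agents. RDD measures only the first. The second is determined at $z=1$, so the total effect at the cutoff depends on distant agents even as $r_n\to0$.

The limiting outcomes depend on the cutoff $t$ only through an agent's own treatment. Hence the RDD estimand is the causal effect at $z=0$ of moving the cutoff from any $t>0$ to any $t<0$. It can still be far from the effect of introducing the policy.

### 4.3 What the Data Can Reveal

ACR recover total effects by adding estimated spillover terms to the local regression. Once contagion is possible, no estimator can do so without further assumptions.

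**Theorem 5.** *Let $p=1$. Consider the linear-in-means model $g^-=m+\delta\mu+\gamma\nu$ and $g^+=g^-+\tau$, with constants $m,\tau,\delta>0$, $\gamma\ge0$ and $m+\tau+\delta+\gamma<1$. For every $\beta\in(0,\,m/(1-\delta))$, there is a model satisfying Assumptions 1, 2 and 4 in which $Y_{d_0}$ equals the equilibrium of the linear model for all large $n$, and*
$$
\tau_{\rm TOT}=\frac{\tau+\gamma}{1-\delta}+\beta .
$$

The two models have the same regression function on all of $\mathcal Z$, so no test can tell them apart. The linear model has $\beta=0$ and attains the lower bound in Theorem 3.

In this construction, contagion covers the whole control group. If it must stop somewhere, it leaves a trace.

**Corollary 1.** *In the setting of Theorem 4, suppose that $\ell^-$ is a stable state of $f_1^-$ and that $f_{z_0}^-$ has a single state for some $z_0\in(-1,0)$. If the two limits in (4) differ, every pointwise subsequential limit of $Y_{d_0}$ has a jump in $(z_0,0)$.*

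A jump at a placebo cutoff is usually read as evidence against the design. Here it can be the missing part of the treatment effect. Conversely, under these conditions, continuity of the limiting regression function on the control side implies that RDD recovers the total effect.

## 5 Numerical Demonstration

Consider the logit response $\Lambda(m+\tau d+\delta\mu+\gamma\nu)$ with $\tau>0$, $\gamma\ge0$ and $\delta>4$, in any dimension. The local games are $y\mapsto\Lambda(a^\pm+\delta y)$, where $a^-=m$ and $a^+=m+\tau+\gamma$. Let
$$
s=\tfrac12\big(1-\sqrt{1-4/\delta}\big),\qquad \bar a=\Lambda^{-1}(s)-\delta s .
$$
A low stable state $L(a)$ exists for $a<\bar a$, and a high stable state $H(a)$ exists for $a>-\delta-\bar a$. Their potentials are equal at $a=-\delta/2$ by symmetry, and the high state gains as $a$ rises. Assumption 2 excludes these three values of $a^\pm$.

Suppose the status quo is $L(a^-)$ and $r_n\ll h_n$. Then $y_1$ is the smallest state of $f^+$, so $y^+=y_1$. Theorem 3 gives three cases.

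1. If $a^+<\bar a$, the regime does not change, and RDD recovers the total effect $L(a^+)-L(a^-)$.
2. If $a^+>\bar a$ and $a^->-\delta/2$, both sides switch to the high regime. RDD estimates $H(a^+)-H(a^-)$, while the total effect is $H(a^+)-L(a^-)$.
3. If $a^+>\bar a$ and $a^-<-\delta/2$, only the treated side switches, and RDD recovers the total effect $H(a^+)-L(a^-)$.

**Table 1.** Limits in the logit model with $\delta=8$, for which $\bar a\approx-2.934$.

| Case | $m$ | $\tau+\gamma$ | $y_0$ | $y^-$ | $y^+$ | RDD estimand | Total effect |
|---|---|---|---|---|---|---|---|
| 1 | −3.5 | 0.5 | 0.040 | 0.040 | 0.099 | 0.059 | 0.059 |
| 2 | −3.5 | 1.0 | 0.040 | 0.988 | 0.996 | 0.008 | 0.956 |
| 3 | −4.5 | 2.0 | 0.012 | 0.012 | 0.996 | 0.984 | 0.984 |

The first two rows describe the same population. Doubling the treatment multiplies the total effect by about sixteen and divides the RDD estimand by more than seven. In the second row, the response has slope below 0.1 at both observed states, so feedback would also appear weak.

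## 6 Conclusion

With multiple equilibria, short-range spillovers do not ensure that RDD estimates the total effect. Stability restricts the two sides of the cutoff to an admissible pair, and under best-response adjustment the estimand for $r_n\ll h_n$ lies between the direct and total effects. The control side is contaminated precisely when the treated outcome passes an untreated state with higher potential than the status quo. Our analysis assumes a continuum of agents, a flat boundary and spillovers of one sign. It does not cover finite populations, in which chance clusters can start contagion (Pęski 2025).

## A Proofs

### A.1 Proof of Theorem 1

Write $Y_n=Y_{d_0}$. By Lemmas 2 and 5, along a subsequence $Y_n(r_nx)\to U(x_1)$ locally uniformly, where $U$ is the profile of an admissible pair. For (2), it suffices to show that $Y_n(z)-U(z_1/r_n)\to0$ uniformly on $C_n=[-\rho_n,\rho_n]^p$ whenever $r_n\ll\rho_n\to0$.

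Fix $\epsilon>0$ smaller than a third of the distance between any two states of $f^+$, and likewise for $f^-$. There is an $A$ such that, for large $n$, the value of $Y_n$ at each point of $C_n\cap\{\pm z_1\ge Ar_n\}$ is within $\epsilon$ of a state of $f^\pm$. Otherwise, rescaling around a sequence of exceptions with $|z_{n1}|/r_n\to\infty$ would contradict Lemmas 2 and 4.

Enlarge $A$ so that $|U(\pm A)-y^\pm|<\epsilon$. Each of the two sets is connected and $Y_n$ is continuous on it, so the nearby state is the same throughout the set. Evaluating at $(\pm Ar_n,0,\dots,0)$ shows that it is $y^\pm$. The error on these sets is therefore at most $2\epsilon$.

Now take $z_n\in C_n$ with $|z_{n1}|\le Ar_n$, and rescale around the projection of $z_n$ on the cutoff. By Lemmas 2 and 5, any limit is a profile. Its pair is $(y^-,y^+)$ by the previous paragraph, so it equals $U$ by Lemma 6. This proves (2).

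Since $G_nY_n(0)\to(\kappa*U)(0)$, we have $\tau_{\rm DIR}\to U(0)-U(0-)$. This is positive because $g^+>g^-$. It is less than $y^+-y^-$ because $U<y^+$, by Lemma 6.

Finally, rescale the regressor by $h_n$ and divide the weighted sample moments by $nh_n^p$. Each then has variance $O(1/(nh_n^p))$. Replacing the moments by their means and using (2),
$$
\hat\tau_{\rm RDD}=\int_0^1K^*(s)\big[U(sh_n/r_n)-U(-sh_n/r_n)\big]ds+o_p(1).
$$
Since $\int_0^1K^*=1$, dominated convergence gives (a)–(c). ∎

### A.2 Proof of Theorem 2

Suppose $g^\pm$ do not depend on $z$. Choose $b<y^-$ and $l>y^+$ so that $f^-(y)>y$ on $[b,y^-)$ and $f^+(y)<y$ on $(y^+,l]$. Both potentials increase on $[b,y^-]$ and decrease on $[y^+,l]$. By admissibility, $y^\pm$ is then the unique maximizer of $P^\pm$ on the invariant interval $[b,l]$.

We have $T_{d_0}b\ge f^-(b)>b$ and $T_{d_0}l\le f^+(l)<l$, so Lemma 7(i) gives stable equilibria with values in $[b,l]$. By Lemma 7(ii), any pair that they realize along a subsequence is $(y^-,y^+)$. By Theorem 1 and Lemma 6, the whole sequence realizes this pair.

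For general $g^\pm$, freezing the first argument at $0$ leaves $F$ unchanged, so a profile exists. It is unique by Lemma 6. ∎

### A.3 Proof of Theorem 3

By Lemma 8, the equilibria $Y_{\mathbf 0}\le Y_{d_0}\le Y_\iota$ are stable. Apply Theorem 1 to $Y_{d_0}$. For the other two, Lemmas 2 and 4 and the connectedness argument in A.1 give (2) along a further subsequence, with stable states $y_0$ and $y_1$ in place of $U$. The ordering of the four states follows.

For $d\in\{d_0,\iota\}$, apply Lemma 7 with $B_n=Y_{\mathbf 0}$ and $L_n=Y_d$. By Lemma 8, the only equilibrium between these bounds is $Y_d$, so Lemma 7(ii) applies to $Y_d$ itself. For $d=\iota$, it gives the second formula in (3). For $d=d_0$, it shows that $y^-$ maximizes $P^-$ on $[y_0,y^-]$. Admissibility shows the same on $[y^-,y^+]$, which gives the first formula. The maximizers are unique because the intervals are invariant. The last claim follows from Theorem 1(b). ∎

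### A.4 Proofs of Theorem 4 and Corollary 1

Fix $d$ and write $Y_n=Y_d$. Let $\ell=\ell^-$ if $d=\mathbf 0$ and $\ell=\ell^+$ otherwise. By Lemma 8, $Y_n=\lim_kT_d^k0$. The map $T_d$ preserves monotonicity in $z$, and $T_d\ell\le\ell$. Hence $Y_n$ is nondecreasing and at most $\ell$. By Helly's theorem, we may pass to a subsequence with a pointwise limit $Y_\infty$.

Let $z\in(-1,1)$ be a continuity point of $Y_\infty$ other than the cutoff. Let $f$ and $P$ be the local response and potential at $z$ for its treatment status. Taking limits in the equilibrium equation shows that $a=Y_\infty(z)$ is a state of $f$. Letting $z\uparrow1$ shows that $Y_\infty(1-)$ is a state at $z=1$, and so equals $\ell$.

Lemma 7(ii), with $B_n=0$ and $L_n=Y_n$, shows that $a$ maximizes $P$ on $[0,a]$. To treat $[a,\ell]$, let $c$ maximize $P$ on this invariant interval, so that $f(c)=c$. Fix $z'\in(z,1)$ and define
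$$
V_n(x)=\min\{c,\,Y_n(\tilde x)\},\qquad x\in\mathbb R,
$$
where $\tilde x$ is the point of $[z-r_n,z']$ nearest to $x$. Let $M_n$ be the moving average of $V_n$ over radius $r_n$. The limits of $V_n$ at $\mp\infty$ are $a_n\to a$ and $b_n\to b=\min\{c,Y_\infty(z')\}$.

We bound the integrand $f(M_n)-V_n$ of Lemma 1 on three sets.

- If $x\ge z$ and $V_n(x)<b_n$, then $V_n(x)=Y_n(x)\ge f(G_nY_n(x))\ge f(M_n(x))$ for large $n$, since responses are monotone in location. The integrand is at most zero.
- If $V_n(x)=b_n$, the integrand is at most $f(b_n)-b_n$.
- On $x<z$, the integrand is at most one, and $dM_n$ has mass at most $Y_n(z+r_n)-Y_n(z-r_n)\to0$.

Lemma 1 therefore gives $P(b)-P(a)\le|f(b)-b|$. As $z'\uparrow1$ we have $b\to c$, so $P(c)\le P(a)$. Thus $a$ maximizes $P$ on $[0,\ell]$.

Continuity points are dense and the potentials are continuous in $z$, so the one-sided limits of $Y_\infty$ are also maximizers. This determines $Y_\infty(z)$ wherever the maximizer is unique, independently of the subsequence. Uniqueness holds at $z=0$ by Assumption 2. For $d=d_0$, equation (2) gives $y^\pm=Y_\infty(0\pm)=Y^\pm(0;\ell^+)$, and (4) follows.

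For the corollary, take $d=d_0$. The value $Y_\infty(z_0+)$ is the single state of $f_{z_0}^-$, which is at most $\ell^-$. If the limits in (4) differ, then $Y_\infty(0-)>\ell^-$. For all $y$ slightly above $\ell^-$ and all $z$, we have $f_z^-(y)\le f_1^-(y)<y$. No such $y$ is a value of $Y_\infty$ at a continuity point in $(z_0,0)$, so $Y_\infty$ must jump there. ∎

### A.5 Proof of Theorem 5

Let $y^-=m/(1-\delta)$, $y^+=(m+\tau+\gamma)/(1-\delta)$ and $y_0=y^--\beta$. Choose $\psi\in C^1[0,1]$ with the following properties:

- $\psi(y)=m-(1-\delta)y$ on $[y^-,1]$;
- $\psi'>-1$ and $\psi>-\tau$ on $[0,y^-]$, with $\psi(0)>0$;
- its zeros are simple, and are $y_0$, $y^-$ and one point in between;
- $\int_{y_0}^{y^-}\psi>0$.

These can be met by making the negative part of $\psi$ on $[y_0,y^-]$ sufficiently shallow. Let $f(y)=y+\psi(y)$. Take $g^-=f(\mu)+\gamma\nu$ and $g^+=g^-+\tau$, and select least equilibria.

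The stable states of $f^-=f$ are $y_0$ and $y^-$, and $y^-$ has the higher potential. The only state of $f^+$ is $y^+$. Hence the assumptions hold, $Y_{\mathbf 0}\equiv y_0$ and $Y_\iota\equiv y^+$. This gives the stated total effect.

Write $Y_n=Y_{d_0}$, which is nondecreasing. By Theorem 4, $Y_n(1/2)>y^-$ for large $n$. Extend $Y_n$ to $\mathbb R$ by its endpoint values, let $V=\min\{Y_n,y^-\}$, and let $M$ be the moving average of $V$ over radius $r_n<1/2$.

We claim that $f(M)\le V$. This is clear where $V=y^-$. Elsewhere $x<1/2$, and with $\tilde x=\max\{x,-1\}$ we have $M(x)\le G_nY_n(\tilde x)$, because the extension to the left uses the smallest value of $Y_n$. Thus $f(M(x))\le Y_n(\tilde x)=V(x)$.

Lemma 1 now gives $P^-(y^-)\le P^-(V(-\infty))$. Since $y^-$ is the unique maximizer of $P^-$, it follows that $Y_n\ge y^-$ everywhere. The two models have the same responses in this range. So $Y_n$ is an equilibrium of the linear model, which has only one. ∎

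## B Auxiliary Lemmas

Let $W\phi(x)$ be the mean of $\phi$ over the unit ball around $x\in\mathbb R^p$, and write $W(x-y)$ for its kernel. Rescaled equilibria lead to the equations
$$
u(x)=\Phi\big(x_1,\mu(x)\big),\qquad \mu=Wu,\qquad \Phi\in\{f^-,f^+,F\},\tag{5}
$$
for $u:\mathbb R^p\to[0,1]$. The slope $q=\partial_\mu\Phi(x_1,\mu)$ is bounded and bounded away from zero. A solution is *stable* if $\mathcal A=q^{-1}-W$ is positive semidefinite on $L^2(\mathbb R^p)$. Fix $\theta<1$ larger than the slopes of $f^\pm$ at all of their stable states.

We use two elementary facts. First, $W$ maps uniformly bounded functions to uniformly Lipschitz ones. Second, a continuous $N\ge0$ with $N\ge cWN$ for some $c>0$ is either identically zero or everywhere positive, since its zero set is open and closed. We call this the maximum principle.

**Lemma 1.** *Let $V:\mathbb R\to[0,1]$ be nondecreasing with limits $a\le b$, and let $M$ be its convolution with a bounded symmetric density. For a local response $f$ with potential $P$,*
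$$
P(b)-P(a)=\int\big(f(M)-V\big)\,dM .
$$

*Proof.* Assume $a<b$. Let $X$ and $X'$ be independent with distribution function $(V-a)/(b-a)$ at continuity points, and let $\xi$ be an independent draw from the density. Then $dM/(b-a)$ is the law of $X'+\xi$, and $\Pr(X\le X'+\xi)=1/2$ by symmetry. Hence $\int V\,dM=a(b-a)+(b-a)^2/2=(b^2-a^2)/2$. Also $\int f(M)\,dM=\int_a^bf$. ∎

**Lemma 2.** *Let $Y_n$ be stable equilibria under $d\in\{\mathbf 0,\iota,d_0\}$, and let $z_n\to0$. If $d=d_0$, suppose that $z_{n1}=0$ for all $n$ or that $z_{n1}/r_n\to\pm\infty$. Then a subsequence of $Y_n(z_n+r_n\cdot)$ converges to a stable solution of (5). The limit has $\Phi=F$ if $d=d_0$ and $z_{n1}=0$, and otherwise $\Phi=f^\pm$ according to the treatment of $z_n$.*

*The same holds for translates $u(x_k+\cdot)$ of a stable solution of (5), where for $\Phi=F$ we require $x_{k1}=0$ or $x_{k1}\to\pm\infty$. In all cases $u$, $\mu$ and $q$ converge locally uniformly.*

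*Proof.* The rescaled neighborhood means are uniformly Lipschitz, so a subsequence converges locally uniformly. Outcomes and slopes then converge by continuity of $g^\pm$ and $\partial_\mu g^\pm$, and the limit solves (5). The stability inequality passes to the limit for compactly supported test functions, which are dense in $L^2$. ∎

**Lemma 3.** *Let $u$ be a stable solution of (5). Let $w\ge0$ be bounded, not almost everywhere zero, and satisfy $D:=Ww-w/q\ge0$. Then there are points $x_k$ with $q(x_k)>\theta$, $w(x_k)>0$ and $\int_{\|x-x_k\|\le k}D^2\to0$.*

*Proof.* Let $\eta(x)=e^{-\epsilon\|x\|}$ with $\epsilon$ small. Below, $C$ denotes constants independent of $\epsilon$. If $\|x-y\|\le1$, then $|\eta(x)-\eta(y)|\le2\epsilon\min\{\eta(x),\eta(y)\}$. Using $w/q\le Ww$ and the symmetry of $W$,
$$
\langle\eta w,\mathcal A(\eta w)\rangle\le\tfrac12\iint W(x-y)\,w(x)w(y)\,(\eta(x)-\eta(y))^2\le2\epsilon^2\|\eta w\|_2^2 .
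$$
Since $\mathcal A$ is bounded and positive semidefinite, $\|\mathcal A\phi\|_2^2\le\|\mathcal A\|\langle\phi,\mathcal A\phi\rangle$. Moreover,
$$
|\mathcal A(\eta w)+\eta D|=|\eta Ww-W(\eta w)|\le2\epsilon W(\eta w).
$$
Together these give $\|\eta D\|_2\le C\epsilon\|\eta w\|_2$.

Let $E=\{q>\theta,\ w>0\}$. Outside $E$ we have $\eta w\le\theta\eta Ww\le\theta e^\epsilon W(\eta w)$. Therefore $(1-\theta e^\epsilon)\|\eta w\|_2\le\|w\|_\infty\|\eta\mathbf 1_E\|_2$. It follows that $E$ has positive measure and that $\|\eta D\|_2^2\le C\epsilon^2\int_E\eta^2$.

If the conclusion fails, there are $k$ and $c>0$ with $\int_{\|y-x\|\le k}D(y)^2dy\ge c$ for all $x\in E$. Multiplying by $\eta(x)^2$ and integrating gives
$$
c\int_E\eta^2\le C\|\eta D\|_2^2\le C\epsilon^2\int_E\eta^2,
$$
which is false for small $\epsilon$. ∎

**Lemma 4.** *Every stable solution of (5) with $\Phi=f\in\{f^-,f^+\}$ is constant and equal to a stable state.*

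*Proof.* A constant solution is a state. If it is a stable solution, testing with indicators of large balls gives $q\le1$. By Assumption 2 it is then a stable state, and $q<\theta$.

Suppose $u$ is not constant. Since $u=f(\mu)$ is Lipschitz, $\nabla\mu=W\nabla u$ is bounded and Lipschitz. Thus $u$ is $C^1$ and $\nabla u=qW\nabla u$. Apply Lemma 3 to $w=\|\nabla u\|$, for which $D=W\|\nabla u\|-\|W\nabla u\|\ge0$. A subsequence of the translates $u(x_k+\cdot)$ converges locally in $C^1$ to a stable solution $\bar u$ with $\bar q(0)\ge\theta$ and
$$
W\|\nabla\bar u\|=\|W\nabla\bar u\|=\|\nabla\bar u\|/\bar q .
$$
By the first paragraph, $\bar u$ is not constant. By the maximum principle, its gradient never vanishes. Equality in the triangle inequality then makes the direction of the gradient constant on every unit ball, and hence everywhere.

So $\bar u(x)=V(e\cdot x)$ for a unit vector $e$, where $V$ is strictly increasing and $V=f(\kappa*V)$. By Lemma 2, the two limits of $V$ are stable states. By Lemma 1, their potentials are equal. This contradicts Assumption 2. ∎

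**Lemma 5.** *Every stable solution of (5) with $\Phi=F$ has the form $u(x)=U(x_1)$, where $U$ is a profile of an admissible pair.*

*Proof. Step 1: limits.* By Lemmas 2 and 4, the distance from $u(x)$ to the set of stable states of $f^\pm$ tends to zero uniformly as $x_1\to\pm\infty$. Half-spaces are connected and $u$ is continuous off the cutoff. Hence $u\to y^\pm$ uniformly, for some stable states $y^\pm$. In particular, $\{q>\theta\}$ lies in a strip $|x_1|\le A$.

*Step 2: monotonicity.* Fix a unit vector $e$ with $e_1>0$, and let $v=\partial_e\mu$, which is bounded. In the sense of distributions, $\partial_eu=qv+e_1\sigma$. Here $\sigma$ is the sum of a measure with density $\partial_\nu g^\pm(0,\mu,\bar\nu)\,\kappa(x_1)\ge0$ and a surface measure on $\{x_1=0\}$ with density $(g^+-g^-)(0,\mu,\frac12)>0$. Applying $W$ gives
$$
v=W(qv)+s,\qquad s=e_1W\sigma\ge0,\qquad s>0\ \text{ on }\{|x_1|<1\}.\tag{6}
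$$
Choose the version of $v$ for which (6) holds everywhere. Let $v_-=\max\{-v,0\}$ and $w=qv_-$. By (6), $D=W(qv_-)-v_-\ge0$.

Suppose $w$ is not almost everywhere zero. Lemma 3 gives points $x_k$ in the strip with $v(x_k)<0$. Translate parallel to the cutoff so that these points remain bounded. Along a subsequence, $\mu$ and $q$ converge locally uniformly. So does $s$, because the densities of $\sigma$ depend continuously on $\mu$. So does $W(qv)$, which is uniformly Lipschitz, and therefore so does $v$. The limits satisfy (6), and $\bar v_-=W(\bar q\bar v_-)$ almost everywhere.

The function $N=W(\bar q\bar v_-)$ is continuous and satisfies $N=W(\bar qN)$. If it were everywhere positive, then $\bar v=-N$ almost everywhere, and (6) would force $\bar s=0$ almost everywhere. By the maximum principle, $N\equiv0$, so $\bar v\ge0$ almost everywhere.

Now $S=W(\bar q\bar v)$ is continuous, and $\bar v=S+\bar s\ge S\ge0$. Hence $S\ge W(\bar qS)$, and $S\not\equiv0$ because $\bar v\ge\bar s$. By the maximum principle, $S>0$ everywhere. Thus $\bar v$ is bounded away from zero on compact sets, which contradicts $v(x_k)<0$.

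We conclude that $\partial_e\mu\ge0$ whenever $e_1>0$. By continuity, $\mu(x)\le\mu(x')$ whenever $x_1\le x_1'$. So $\mu$ and $u$ are nondecreasing functions of $x_1$ alone. Write $u=U(x_1)$. Since $f^-$ and $f^+$ have no common fixed point, $y^-<y^+$.

*Step 3: admissibility.* We have $f^-(\kappa*U)\le U\le f^+(\kappa*U)$, and $[y^-,y^+]$ is invariant for both responses. Let $c$ maximize $P^-$ on this interval, so that $f^-(c)=c$. Then $V=\min\{U,c\}$ satisfies $f^-(\kappa*V)\le V$, and Lemma 1 gives $P^-(c)\le P^-(y^-)$. If instead $c$ maximizes $P^+$, then $V=\max\{U,c\}$ satisfies $f^+(\kappa*V)\ge V$, and Lemma 1 gives $P^+(y^+)\ge P^+(c)$. ∎

**Lemma 6.** *An admissible pair has at most one profile, and a profile is everywhere less than $y^+$.*

*Proof.* We use the sliding method (Berestycki and Nirenberg 1991). Let $U$ and $V$ be profiles, with $M=\kappa*U$ and $N=\kappa*V$. If $x_0$ were the first point with $N(x_0)=y^+$, then $V\le f^+(N)<y^+$ to its left, giving $N(x_0)<y^+$. Thus $N<y^+$, and so $V<y^+$, everywhere.

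For $t\ge0$, let $\Delta_t=N-M(\cdot+t)$ and $E_t=V-U(\cdot+t)$. Then $\Delta_t=\kappa*E_t$, and
$$
E_t(x)\le F(x,N(x))-F(x,M(x+t)),\tag{7}
$$
with strict inequality on $[-t,0)$. Choose $A\ge1$ so that $f^-$ has slope at most $\theta$ on $[y^-,N(-A)]$ and $f^+$ has slope at most $\theta$ on $[N(A),y^+]$.

We claim that $\Delta_t\le0$ on $[-A,A]$ implies $\Delta_t\le0$ everywhere. Indeed, wherever $\Delta_t(x)>0$, both arguments in (7) lie in the first of these intervals if $x<-A$, and in the second if $x>A$. Hence $E_t\le\theta\max\{\Delta_t,0\}$. Taking suprema in $\Delta_t=\kappa*E_t$ proves the claim.

Since $N(A)<y^+$, the claim applies for large $t$. Let $t$ be the least nonnegative number with $\Delta_t\le0$, and suppose $t>0$. By (7), $E_t\le0$, strictly where $\Delta_t<0$ and on $[-t,0)$. The zero set of $\Delta_t$ is therefore open, closed and not all of $\mathbb R$, so it is empty. The claim then allows $t$ to be decreased, a contradiction. Hence $N\le M$. Exchanging roles gives $N=M$, and so $U=V$. ∎

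**Lemma 7.** *Fix $d$. Let $0\le B_n\le L_n\le1$ satisfy $T_dB_n\ge B_n$ and $T_dL_n\le L_n$. There are equilibria $B_n\le Y_n\le L_n$ with the following properties.*

*(i) If $T_dB_n-B_n$ and $L_n-T_dL_n$ are bounded away from zero, then $Y_n$ is stable.*

*(ii) Fix $z$, a treatment status $\pm$ and numbers $b\le y\le l$. Suppose that for every $\epsilon>0$ there is a closed cube $Q$, within $\epsilon$ of $z$ and interior to the region with that status, on which $B_n,Y_n,L_n$ are within $\epsilon$ of $b,y,l$ for infinitely many $n$. Then $y$ maximizes $P_z^\pm$ on $[b,l]$.*

*Proof.* Let $g_n(z,\cdot)$ be the response of agent $z$ under $d$ as a function of $\mu$, continued affinely to a $C^1$ increasing bijection of $\mathbb R$. As usual for symmetric interactions, the game has a potential functional,
$$
J_n(Y)=\int\omega_n(z)\Big[\tfrac12Y(z)\,G_nY(z)-\int_0^{Y(z)}g_n^{-1}(z,s)\,ds\Big]dz .
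$$
The first term is weakly continuous on bounded subsets of $L^2$, because $G_n$ is compact. The second, including its sign, is concave and continuous. So $J_n$ has a maximizer $Y$ on $\{B_n\le Y\le L_n\}$.

By monotonicity, $T_dY$ also lies in this set. The first-order condition in its direction is
$$
\int\omega_n\,\big[g_n^{-1}(z,T_dY)-g_n^{-1}(z,Y)\big]\,(T_dY-Y)\le0 .
$$
The integrand is positive wherever $T_dY\ne Y$. Thus $T_dY=Y$ almost everywhere, and $Y_n=T_dY$ is an equilibrium that maximizes $J_n$.

Under (i), $Y_n$ is bounded away from both constraints. The second-order condition is then (1) for bounded $\phi$, and it extends to $L^2$ by density.

For (ii), write $f=f_z^\pm$ and $P=P_z^\pm$. Taking limits at the centers of the cubes shows that $[b,l]$ is invariant and $f(y)=y$. Let $c$ maximize $P$ on $[b,l]$, so that $f(c)=c$. On $Q$, replace $Y_n$ by the point of $[B_n,L_n]$ nearest to $c$, which is within $\epsilon$ of $c$. This changes $J_n$ by
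$$
|Q|\Big[\int_y^c\big(s-f^{-1}(s)\big)ds+e_{n,\epsilon}\Big]+O(r_n),
$$
where $e_{n,\epsilon}\to0$ uniformly in $n$ as $\epsilon\to0$. The last term comes from agents within $r_n$ of the boundary of $Q$. Since $y$ and $c$ are fixed points, $\int_y^cf+\int_y^cf^{-1}=c^2-y^2$, so the integral equals $P(c)-P(y)$. The change cannot be positive. Letting $n\to\infty$ and then $\epsilon\to0$ gives $P(c)\le P(y)$. ∎

**Lemma 8.** *Let $B=0$, or let $d$ be a cutoff rule and $B$ an equilibrium under $\mathbf 0$. Then $T_d^kB$ increases to a stable equilibrium $Y$, which is the least function with $Y\ge B$ and $T_dY\le Y$. Consequently, under Assumption 4, $Y_{\mathbf 0}\le Y_{d_0}\le Y_\iota$. If $Y_{\mathbf 0}$ is the least equilibrium, so is every $Y_d$.*

*Proof.* The map $T_d$ is monotone and $T_dB\ge B$. The iterates therefore increase, and by dominated convergence their limit $Y$ is an equilibrium. They remain below any $Y'\ge B$ with $T_dY'\le Y'$. The last two claims follow because $T_{\mathbf 0}\le T_d\le T_\iota$.

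It remains to prove stability. Some power of $G_n$ has a kernel bounded away from zero. Hence any $\phi\ge0$ that is not almost everywhere zero and satisfies $\phi\ge cG_n\phi$, for some $c>0$, is bounded away from zero. This applies to $Y-B$, because $Y-B\ge T_dY-T_dB\ge cG_n(Y-B)$ and $T_dB>B$ on a set of positive measure.

Suppose $Y$ is unstable. The compact operator $qG_n$ then has a largest eigenvalue $\lambda>1$, with a nonnegative eigenfunction $\phi$. This function is bounded, and by the previous paragraph it is bounded away from zero. Uniformly in $z$,
$$
T_d(Y-\epsilon\phi)=Y-\epsilon\lambda\phi+o(\epsilon).
$$
For small $\epsilon>0$, the function $Y'=Y-\epsilon\phi$ thus satisfies $Y'\ge B$ and $T_dY'\le Y'$. This contradicts the minimality of $Y$. ∎
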